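# Limits of controller comparison in safety synthesis using overlapping symbolic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when larger subsystems give a more permissive controller in the compositional safety synthesis of Meyer, Girard and Witrant. They proved this for non-overlapping larger subsystems and left the overlapping case open. We show that the comparison holds for all systems if and only if every enlarged subsystem controls all the states it models. Otherwise, on some monotone affine system, a controller covering almost the whole safe set becomes empty. On finite homogeneous nearest-neighbor rings with exact reachable sets, the sets of overlap radii $r$ at which the method succeeds are exactly those decidable in time $2^{O(r)}$. Dropping one condition from the local synthesis restores the comparison. No sound rule that uses only the local model, and allows every input allowed by this relaxation, yields a larger composed controller. Finally, on the original building model with a modified safe set, radius 2 succeeds while radius 3 fails.

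## I. Introduction

Symbolic control replaces a dynamical system by a finite transition system. A controller is synthesized on the finite model and carried back to the original system with a guarantee of correctness [1], [2]. Since the finite model is usually built on a grid, its size grows exponentially with the dimension.

Compositional methods reduce this cost by working on subsystems (see e.g. [3]–[7]). In the method of Meyer, Girard and Witrant [4], subsystems may overlap: each one can model states that it does not control, and assumes that the other subsystems keep these states safe. Enlarging or merging subsystems never makes the composed *abstraction* less precise [4, Theorem 7]. The corresponding statement for the *controllers* is proved only when the larger subsystems do not overlap [4, Corollary 8]. The general case is posed as an open question in [4, Section V-B], and we are not aware of a later answer. It decides whether the exponential cost of additional overlap is at least certain to do no harm.

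In this paper, we answer the question and determine how far the method can be improved. We obtain four results.

- We characterize the pairs of decompositions whose controllers are ordered for all systems (Theorem 4). The hypothesis of [4, Corollary 8] can be dropped only for subsystems that are left unchanged.
- On finite homogeneous rings, success can depend on the overlap radius in any way that is computable in exponential time (Theorem 6). For instance, one fixed ring is solved exactly at the prime radii.
- These effects come from a single condition in the local synthesis, and removing it restores the comparison. The resulting rule cannot be improved by a sound rule that sees only the local model and keeps all the inputs it allows (Theorem 8).
- The failure occurs on the building of [4], with its original physical parameters and a different safe set, on arbitrarily fine grids (Proposition 9).

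The condition in question rejects an input when a state controlled by another subsystem is certain to leave its safe set. The same convention is used in [5]. Accepting such an input is the usual reading of assume-guarantee specifications [8], whose merits are discussed in [9]; we do not claim that idea. Our notion of optimality is modeled on unbeatable protocols [10]. Characterizing a family of sets of integers by a complexity class follows [11], [12], and alternating machines were simulated on symmetric rings, for a different synthesis problem, in [13].

Section II recalls the method and introduces its relaxation. Section III compares decompositions. Section IV studies the dependence on the overlap radius. Section V proves the optimality of the relaxed synthesis, and Section VI treats the building example.

## II. Preliminaries

### A. System description

Consider the system $x(t+1)\in F(x(t),u(t))$, where $F$ has nonempty values. The components of $x$ and $u$ are indexed by finite sets $I$ and $J$. The safe set is $\mathcal X=\prod_{i\in I}\mathcal X_i$ and the input set is $\mathcal U=\prod_{j\in J}\mathcal U_j$. We write $\pi_{I'}(x)$ or $x_{I'}$ for the projection on the components in $I'$, and likewise for inputs and sets.

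Each $\mathcal X_i$ has a finite partition $\mathcal P_i$ into cells, and each $\mathcal U_j$ has a finite nonempty subset $\mathcal V_j$. Their products are denoted by $\mathcal P$ and $\mathcal V$. Reachable sets are over-approximated by an operator $\overline F$. As in the comparison results of [4], the following is assumed throughout.

**Assumption 1.** $F(\mathcal X',\mathcal U')\subseteq\overline F(\mathcal X',\mathcal U')$ for all $\mathcal X',\mathcal U'$, and $\overline F$ preserves inclusions in both arguments.

We call these data an *instance*. Our examples use either the exact reachable set or its *interval hull*, the smallest closed box containing it. Both satisfy Assumption 1.

For a set-valued map $K$, let $dom(K)=\{s\mid K(s)\neq\emptyset\}$. Inclusions between such maps are pointwise. A map $K_c:\mathcal P\to2^{\mathcal V}$ is *safe* if, for all $u\in K_c(s)$ and $x\in s$, every point of $F(x,u)$ lies in a cell of $dom(K_c)$.

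### B. Symbolic subsystems and safety controllers

A *decomposition* $D$ is a family of subsystems $(I^c_\sigma,I_\sigma,J_\sigma)$, $\sigma\in\Sigma$. The nonempty sets $I^c_\sigma$ of controlled states partition $I$, and the nonempty sets $J_\sigma$ of inputs partition $J$. The sets $I_\sigma\supseteq I^c_\sigma$ of modeled states may overlap.

Let $X^0_\sigma$ be the set of products of cells over $I_\sigma$, and let $U_\sigma=\prod_{j\in J_\sigma}\mathcal V_j$. For $s\in X^0_\sigma$ and $u\in U_\sigma$, define

$$\Phi_\sigma(s,u)=\overline F\big(\mathcal X\cap\pi_{I_\sigma}^{-1}(s),\ \mathcal U\cap\pi_{J_\sigma}^{-1}(\{u\})\big),$$

$$\Delta_\sigma(s,u)=\{s'\in X^0_\sigma\mid s'\cap\pi_{I_\sigma}(\Phi_\sigma(s,u))\neq\emptyset\}.$$

We say that the pair $(s,u)$ is:

- *unsafe* if $\pi_{I^c_\sigma}(\Phi_\sigma(s,u))\not\subseteq\mathcal X_{I^c_\sigma}$;
- *void* if it is not unsafe and $\Delta_\sigma(s,u)=\emptyset$.

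The symbolic subsystem of [4] has the transitions $\Delta_\sigma$, together with a transition to a forbidden state $Out_\sigma$ from each unsafe or void pair. Its maximal safety controller $C^*_\sigma$ is therefore the largest map $K:X^0_\sigma\to2^{U_\sigma}$ such that

$$u\in K(s)\ \Longrightarrow\ (s,u)\text{ is neither unsafe nor void, and }\Delta_\sigma(s,u)\subseteq dom(K).\tag{1}$$

Local maps $K_\sigma$ are composed by

$$K_c(s)=\{u\in\mathcal V\mid u_{J_\sigma}\in K_\sigma(s_{I_\sigma})\text{ for all }\sigma\in\Sigma\}.\tag{2}$$

Since the sets $J_\sigma$ partition $J$, we have $s\in dom(K_c)$ if and only if $s_{I_\sigma}\in dom(K_\sigma)$ for all $\sigma$. The controller of [4] is the composition $C_c$ of the maps $C^*_\sigma$.

### C. Relaxed controllers

Let $C^+_\sigma$ be the largest map $K$ such that

$$u\in K(s)\ \Longrightarrow\ (s,u)\text{ is not unsafe, and }\Delta_\sigma(s,u)\subseteq dom(K),\tag{3}$$

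and let $C^+_c$ be the composition of these maps. The largest solutions of (1) and (3) exist because both conditions are preserved by unions. They are computed by the same fixed point iteration.

**Proposition 1.** *$C^+_c$ is safe and $C_c\subseteq C^+_c$. If $I_\sigma=I^c_\sigma$, then $C^*_\sigma=C^+_\sigma$.*

*Proof.* Let $u\in C^+_c(s)$, $x\in s$ and $x'\in F(x,u)$. Then $x'\in\Phi_\sigma(s_{I_\sigma},u_{J_\sigma})$ for all $\sigma$. None of these pairs is unsafe and the sets $I^c_\sigma$ cover $I$, so $x'\in\mathcal X$. The cell $s'$ of $x'$ satisfies $s'_{I_\sigma}\in\Delta_\sigma(s_{I_\sigma},u_{J_\sigma})\subseteq dom(C^+_\sigma)$ for all $\sigma$. Hence $s'\in dom(C^+_c)$.

The inclusion holds because (1) implies (3). If $I_\sigma=I^c_\sigma$, no pair is void, since $\Phi_\sigma$ has nonempty values. ∎

**Remark 1.** By [4, Lemma 4], the transitions from void pairs to $Out_\sigma$ have no effect on the composed abstraction. They do affect the local synthesis, where each subsystem must avoid void pairs against all inputs of the others.

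## III. Comparisons

In this section, $D$ and $\hat D$ are two decompositions of the same index sets, and the objects associated with $\hat D$ carry a hat. The main result is Theorem 4.

**Definition 2.** $D$ *covers* $\hat D$ if for each $\hat\sigma\in\hat\Sigma$ there is $\sigma=\gamma(\hat\sigma)\in\Sigma$ with $\hat I^c_{\hat\sigma}\subseteq I^c_\sigma$, $\hat I_{\hat\sigma}\subseteq I_\sigma$ and $\hat J_{\hat\sigma}\subseteq J_\sigma$.

This is Assumption 2 of [4]. When it holds, the sets $\hat I^c_{\hat\sigma}$ and $\hat J_{\hat\sigma}$ with $\gamma(\hat\sigma)=\sigma$ partition $I^c_\sigma$ and $J_\sigma$, respectively.

### A. Local controllers

**Lemma 3.** *Let $D$ cover $\hat D$. For $\sigma\in\Sigma$ and $s\in X^0_\sigma$, let*

$$K_\sigma(s)=\{u\in U_\sigma\mid u_{\hat J_{\hat\sigma}}\in\hat C^+_{\hat\sigma}(s_{\hat I_{\hat\sigma}})\text{ for all }\hat\sigma\in\gamma^{-1}(\sigma)\}.$$

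*Then $K_\sigma\subseteq C^+_\sigma$.*

*Proof.* Let $u\in K_\sigma(s)$. By Assumption 1,

$$\Phi_\sigma(s,u)\subseteq\hat\Phi_{\hat\sigma}(s_{\hat I_{\hat\sigma}},u_{\hat J_{\hat\sigma}})\quad\text{for all }\hat\sigma\in\gamma^{-1}(\sigma).$$

The pairs on the right are not unsafe and their controlled states cover $I^c_\sigma$, so $(s,u)$ is not unsafe. If $s'\in\Delta_\sigma(s,u)$, the same inclusion shows that $s'_{\hat I_{\hat\sigma}}$ is a successor in subsystem $\hat\sigma$, and thus lies in $dom(\hat C^+_{\hat\sigma})$. The sets $\hat J_{\hat\sigma}$ are disjoint, so $K_\sigma(s')\neq\emptyset$. Hence $K_\sigma$ satisfies (3). ∎

### B. Necessary and sufficient conditions

The counterexamples have scalar components and $\mathcal X_i=\mathcal U_j=[0,1]$. The *grid of step* $h=1/N$ has the cells $[kh,(k+1)h)$, the last one being closed, and the inputs $\mathcal V_j=\{0,h,\dots,1\}$.

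**Theorem 4.**

*(a) $\hat C^+_c\subseteq C^+_c$ holds for every instance if and only if $D$ covers $\hat D$.*

*(b) $\hat C_c\subseteq C_c$ holds for every instance if and only if $D$ covers $\hat D$ and every subsystem $(I^c_\sigma,I_\sigma,J_\sigma)$ of $D$ with $I_\sigma\neq I^c_\sigma$ is also a subsystem of $\hat D$.*

*(c) If the condition in (b) fails, then for every $\varepsilon>0$ there is an affine system, with nonnegative state and input coefficients and interval disturbances, such that $dom(C_c)=\emptyset$ while $dom(\hat C_c)$ has volume at least $1-\varepsilon$. This holds on all sufficiently fine grids, both for exact reachable sets and for interval hulls.*

*Proof.* Sufficiency in (a) follows from Lemma 3 and (2). For sufficiency in (b), let $u\in\hat C_c(s)$ and $\sigma\in\Sigma$. If $I_\sigma=I^c_\sigma$, Lemma 3 and Proposition 1 give $u_{J_\sigma}\in C^+_\sigma(s_{I_\sigma})=C^*_\sigma(s_{I_\sigma})$. Otherwise $\sigma$ belongs to both decompositions and has the same controller in both. Thus $u\in C_c(s)$.

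We now prove (c) and the necessity statements. Let $\kappa=\min(1/4,\varepsilon/2)$ and $h<\kappa/8$. Call a cell of $[0,1]$ *low* if it is contained in $[0,1-\kappa]$. The low cells cover $[0,1-\kappa-h]$, whose length is at least $1-\varepsilon$. Below, every component whose dynamics is not specified has next value $0$.

**Case 1:** *there are $\hat\sigma$, $\sigma$, $i\in\hat I^c_{\hat\sigma}\cap I^c_\sigma$ and $j\in\hat J_{\hat\sigma}\setminus J_\sigma$.*

Take $x_i^+=2u_j$. All pairs of $\sigma$ are unsafe. In every subsystem of $\hat D$, the map allowing the zero input at all states satisfies (1).

**Case 2:** *Case 1 does not apply, and $D$ does not cover $\hat D$.*

For each $\hat\sigma$ there is now a single $\sigma$ with $\hat I^c_{\hat\sigma}\subseteq I^c_\sigma$ and $\hat J_{\hat\sigma}\subseteq J_\sigma$. For one such pair there is $k\in\hat I_{\hat\sigma}\setminus I_\sigma$. Choose $i\in\hat I^c_{\hat\sigma}$ and take $x_i^+=x_k/(1-\kappa)$. All pairs of $\sigma$ are unsafe.

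A subsystem of $\hat D$ that models $x_k$ satisfies (1), with any input, on the states where $s_k$ is low. The other subsystems of $\hat D$ do not control $x_i$ and always have the origin as a possible successor, so they satisfy (1) on all states.

In Cases 1 and 2 we even have $dom(C^+_c)=\emptyset$, which proves necessity in (a).

**Case 3:** *$D$ covers $\hat D$, and some $\sigma$ with $I_\sigma\neq I^c_\sigma$ is not a subsystem of $\hat D$.*

If $\gamma^{-1}(\sigma)$ has two distinct elements $\hat\sigma_1,\hat\sigma_2$, let $L=2$ and choose any $i\in I_\sigma\setminus I^c_\sigma$. Otherwise $\gamma^{-1}(\sigma)=\{\hat\sigma_1\}$, and $\hat\sigma_1$ has the same controlled states and inputs as $\sigma$. Then let $L=1$ and choose $i\in I_\sigma\setminus\hat I_{\hat\sigma_1}$.

For $l\le L$, choose $a_l\in\hat I^c_{\hat\sigma_l}$ and $b_l\in\hat J_{\hat\sigma_l}$. Let $\hat\tau$ be the subsystem of $\hat D$ controlling $x_i$, and choose $j\in\hat J_{\hat\tau}$. Since $i\notin I^c_\sigma$, we have $\gamma(\hat\tau)\neq\sigma$ and $j\notin J_\sigma$. By construction, no subsystem of $\hat D$ both models $x_i$ and owns all the inputs $u_{b_l}$. Consider the dynamics

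$$x_{a_l}^+\in u_{b_l}+[-\tfrac78,0],\qquad x_i^+=2x_i-1+2u_j+\kappa g,\qquad g=\tfrac12-\sum_{l=1}^L(1-u_{b_l}).$$

Note that $g\in[-\frac32,\frac12]$, and that the zero disturbance always keeps $x_{a_l}^+$ in $[0,1]$.

*Subsystem $\sigma$.* A pair that is not unsafe has $u_{b_l}\ge\frac78$ for all $l$, hence $g\ge\frac14$. If $s_i=[1-h,1]$, then $x_i^+\ge1-2h+\kappa/4>1$ and the pair is void. So no state with $s_i=[1-h,1]$ lies in $dom(C^*_\sigma)$.

For any pair that is not unsafe, the values of $x_i^+$ form an interval with a least element. Taking $u_j=1$ shows that this interval extends beyond $1$. If its least element exceeds $1$, the pair is void. Otherwise the interval contains $1$, and the pair has a successor with $s'_i=[1-h,1]$. In both cases (1) fails, so $dom(C^*_\sigma)=\emptyset$.

*Subsystem $\hat\tau$.* At a state where $s_i$ is low, let $u_j$ be the least grid value such that

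$$m:=2\inf s_i-1+2u_j-\tfrac32\kappa\ge0.$$

The value $u_j=1$ qualifies, and $x_i^+\ge m\ge0$. If $u_j=0$, then $x_i^+\le2(1-\kappa)-1+\kappa/2\le1-\kappa-h$. If $u_j>0$, then $m<2h$, so

$$x_i^+\le m+2h+2\kappa<4h+2\kappa\le1-\kappa-h.$$

The pair is neither unsafe nor void, and $s'_i$ is low in all its successors. Thus (1) holds on the states where $s_i$ is low.

*Other subsystems of $\hat D$.* Such a subsystem sets all its inputs to $1$ at every state. The resulting pair is not unsafe, and it is not void if $x_i$ is unmodeled. If $x_i$ is modeled, then $u_j$ and some $u_{b_l}$ are unmodeled, so $g=-\frac12$ is possible. As $u_j$ ranges over $[0,1]$, the value $x_i^+$ then moves from $2x_i-1-\kappa/2<1$ to $2x_i+1-\kappa/2>0$, and so meets $[0,1]$. Again the pair is not void. Thus (1) holds on all states.

It follows that $dom(\hat C_c)$ contains every cell for which $s_i$ is low. ∎

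**Remark 2.** Two ways to reduce the conservatism of the abstraction are given in [4, Remark 6]: adding modeled states and merging subsystems. By Theorem 4, each step of the first kind empties the controller $C_c$ of some system. So does each step of the second kind, unless the merged subsystem controls all the states it models.

## IV. Dependence on the overlap radius

In Section III, the system was chosen after the decompositions. In this section, we fix the local dynamics and let the overlap grow.

### A. Homogeneous rings

A *finite homogeneous ring* consists of finite sets $Q,V\subset\mathbb R$, a value $\bot\notin Q$, and a map $f$ from $Q^3\times V$ to the nonempty subsets of $Q\cup\{\bot\}$. Its instance of size $n$ has $I=J=\mathbb Z_n$, safe sets $\mathcal X_i=Q$ partitioned into singletons, inputs $\mathcal U_i=\mathcal V_i=V$, exact reachable sets, and

$$F(x,u)=\prod_{i\in\mathbb Z_n}f(x_{i-1},x_i,x_{i+1},u_i),\qquad x\in\mathcal X.$$

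The values of $F$ outside $\mathcal X$ play no role.

The decomposition $D_r$ of radius $r$ has $I^c_\sigma=J_\sigma=\{\sigma\}$ and $I_\sigma=\{\sigma-r,\dots,\sigma+r\}$ for $\sigma\in\mathbb Z_n$. Clearly $D_{r+1}$ covers $D_r$. For $n\ge2r+3$, the symbolic subsystem depends neither on $\sigma$ nor on $n$. A radius $r\ge1$ is *successful* if $D_r$ gives $dom(C_c)\neq\emptyset$ for some $n\ge2r+3$.

### B. An auxiliary machine

A *driven machine* is a Turing machine with squares $0,1,2,\dots$, states $P$, alphabet $\Gamma$, and transition map

$$\theta:P\times\Gamma\times\{0,1\}^2\to P\times\Gamma\times\{-1,0,1\}.$$

It starts in state $p_0$ on square $0$, with the tape $\#\square\square\cdots$. It writes $\#$ exactly when it reads $\#$, and it does not move left on reading $\#$. At each step it receives a bit $u$ and then a bit $w$.

In the *$r$-game*, a controller chooses $u$ when the head is on square $r$. An opponent chooses all the other bits.

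**Lemma 5.** *Let $R\subseteq\{1,2,\dots\}$ be decidable in deterministic time $2^{O(r)}$. There is a driven machine such that, for every $r\ge1$, in the $r$-game:*

- *if $r\in R$, the controller can keep the head on squares $0,\dots,r$ forever;*
- *if $r\notin R$, the opponent can make the head visit every square.*

*Proof.* We use the theorem of Chandra, Kozen and Stockmeyer [14]: a language is decidable in deterministic time $2^{O(d)}$ on words of length $d$ if and only if an alternating Turing machine accepts it in space $O(d)$. Let $\mathcal A$ be such a machine for $\{1^d\mid d\in R\}$. By adding a step counter and enlarging the alphabet, we may assume that all its branches halt, that its choices are binary, and that it uses only the squares $0,\dots,d$ of one tape with marked ends.

The driven machine first moves right. Stage $d\ge1$ begins when the head first reaches square $d$, and the machine then reads $u$. If $u=0$, it moves right, which ends the stage. If $u=1$, it initializes squares $1,\dots,d$ and simulates $\mathcal A$ on $1^d$ as follows.

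- A universal choice is given by $w$.
- For an existential choice, the machine marks its position, walks to square $d$, reads $u$ there and returns.
- If $\mathcal A$ accepts, the head stays in place forever. If $\mathcal A$ rejects, the head walks to square $d+1$.

All other bits are ignored.

If $r\in R$ and stage $r$ is reached, the controller plays $u=1$ and follows an accepting strategy of $\mathcal A$. The stage never ends. If $r\notin R$, the opponent plays $u=0$ at the start of each stage $d\neq r$, and follows a rejecting strategy in stage $r$. Every stage then ends. ∎

### C. Successful radii

**Theorem 6.** *A set $R\subseteq\{1,2,\dots\}$ is the set of successful radii of a finite homogeneous ring if and only if membership of $r$ in $R$ is decidable in deterministic time $2^{O(r)}$. In that case, the ring can be chosen with $V=\{0,1\}$, and so that $dom(C_c)\neq\emptyset$ for all $r\in R$ and all $n\ge2r+3$.*

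*Proof.* For a fixed ring, $C^*_\sigma$ can be computed in time $2^{O(r)}$. Form the graph on $dom(C^*_\sigma)$ with an edge from $s$ to $s'$ when the last $2r$ entries of $s$ are the first $2r$ entries of $s'$. The elements of $dom(C_c)$ for size $n$ are the closed walks of length $n$. So $r$ is successful if and only if the graph has a cycle, which is decidable in time $2^{O(r)}$.

For the converse, take the machine of Lemma 5. The set $Q$, identified with a set of reals, consists of three special values $\circ$, $\ast$, $!$ and of the *tape values*

$$(a,-)\quad\text{and}\quad(a,p,e),\qquad a\in\Gamma,\ p\in P,\ e\in\{-1,0,1\}.$$

The value $(a,-)$ is a square with letter $a$ and no head. In $(a,p,e)$, the head is ready to act if $e=0$, and is leaving in direction $e$ otherwise. A tape value with letter $\#$ is an *origin*. The value of $f(x,y,z,u)$ is given by the first applicable rule:

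1. If $y$ is an origin and $z={!}$, it is $\bot$.
2. If $x=\circ$ or $y\in\{\ast,!\}$, it is $\circ$.
3. If $y=\circ$, it is $(\#,p_0,0)$ when $x=\ast$, it is $(\square,p,0)$ when $x=(\cdot,p,1)$, and it is $\circ$ otherwise.
4. If $z={!}$, it is $!$.
5. If $y=(a,p,0)$, it is any $(a',p',e)$ with $\theta(p,a,u,w)=(p',a',e)$ for some $w\in\{0,1\}$.
6. Otherwise, let $a$ be the letter of $y$. The value is $(a,p,0)$ if $z=(\cdot,p,-1)$. Failing this, it is $(a,p,0)$ if $a\neq\#$ and $x=(\cdot,p,1)$. Failing both, it is $(a,-)$.

Call *configuration* a word of tape values with exactly one head, whose only origin is its first entry. Suppose that a configuration is followed by $\circ$ and is not preceded by $\circ$. Then rules 3, 5 and 6 run the driven machine on it, with one or two ring steps per machine step. The bit $u$ is the input at the position of the head.

Fix $r\ge1$ and number the positions of a subsystem $0,\dots,2r$. At each step, the controller chooses the input at position $r$. The environment then chooses a successor in $\Delta_\sigma$. That is, it chooses the values at positions $-1$ and $2r+1$, the other inputs, and the bits $w$.

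Call a state *bad* if it contains an origin immediately followed by $!$. By rule 1, every pair at a bad state is unsafe or void. No pair at another state is unsafe, and none is void, since position $2r+1$ may hold $\circ$. Hence $dom(C^*_\sigma)$ is the set of states from which the controller can avoid bad states forever. Strategies may use memory here, because the pairs that occur under a winning strategy form a solution of (1).

*Suppose that $r\notin R$.* From any state, the environment plays three phases, stopping if a bad state occurs earlier.

- It puts $\circ$ at positions $-1$ and $2r+1$ for $2r+1$ steps. By rule 2, the state becomes $\circ\cdots\circ$.
- From then on it puts $\ast$ at position $-1$, which starts the machine at position $0$. It follows the opponent's strategy of Lemma 5 until position $2r$ holds a tape value.
- It puts $!$ at position $2r+1$. By rule 4, positions $2r,2r-1,\dots,1$ take the value $!$ in turn, while position $0$ remains an origin.

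A bad state is reached, so $dom(C^*_\sigma)=\emptyset$.

*Suppose that $r\in R$.* We show that the controller wins from $\circ\cdots\circ$. No rule produces $\ast$, and a new origin needs $\ast$ on its left. So only position $0$ can ever hold an origin.

Consider a maximal period during which it does, beginning at time $t_0+1$. Position $0$ holds $\circ$ at time $t_0$. In each such period, the controller starts its strategy of Lemma 5 afresh. We claim that at each time $t$ of the period, with $m=\min(t-t_0,2r)$, there is $d\le\min(r,m-1)$ such that:

- positions $0,\dots,d$ hold the current configuration of a play that follows this strategy;
- positions $d+1,\dots,m$ hold $\circ$.

At $t=t_0+1$, this holds with $d=0$ by rules 2 and 3. Assume it at time $t$, and let $t+1$ belong to the period, so that position $-1$ does not hold $\circ$ at time $t$. A position holding $\circ$ ignores its right neighbor. Hence positions $0,\dots,d+1$ evolve as the machine prescribes, and the new configuration ends at some $d'\le d+1$. Lemma 5 gives $d'\le r$. By rule 2, positions $d+2,\dots,m'$ hold $\circ$ at time $t+1$, where $m'=\min(m+1,2r)$. Finally, $d'+1\le\min(m+1,r+1)\le m'$. This proves the claim.

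Thus position $1$ never holds $!$ while position $0$ holds an origin, and no bad state occurs. The state $\circ\cdots\circ$ lies in $dom(C^*_\sigma)$, so $dom(C_c)\neq\emptyset$ for all $n\ge2r+3$. ∎

### D. Complexity

The complexity estimates of [4, Section V-C] are exponential in the number of modeled states. The next result shows, without any complexity hypothesis, that this cannot be avoided by any algorithm that decides whether $C_c$ succeeds.

**Corollary 7.** *There is a finite homogeneous ring whose successful radii are the primes. For every integer $c\ge1$, there is one whose successful radii cannot be decided in time $O(2^{cr})$ by any deterministic Turing machine.*

*Proof.* The first claim is immediate from Theorem 6. For the second, we use the usual diagonalization. Write $r=2^k(2l+1)$. Run a universal machine with at most quadratic overhead for $2^{(2c+1)r}$ steps, simulating machine number $k$ on $1^r$. Put $r$ in $R$ if and only if the simulation ends by rejecting. Then $R$ is decidable in time $2^{O(r)}$. If machine $k$ runs in time $O(2^{cr})$, it disagrees with $R$ at $r=2^k(2l+1)$ for large $l$. Theorem 6 applied to $R$ gives the ring. ∎

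## V. Optimality of the relaxed synthesis

By Theorem 4(a), the relaxed controller can only grow with the radius, so the behavior in Section IV is specific to $C_c$. In this section, we ask whether the local synthesis can be relaxed further.

The *local model* of a subsystem consists of its three index sets, the partitions and finite input sets of its own components, the map $\Delta_\sigma$, and the set of unsafe pairs. A *local rule* $K$ assigns a map $K_\sigma:X^0_\sigma\to2^{U_\sigma}$ to every local model. In particular, it has no information on the other subsystems. We call the rule:

- *sound* if the composition (2) is safe for every instance and every decomposition;
- *monotone* if deleting transitions from $\Delta_\sigma$, with the other data fixed, never removes an input from $K_\sigma$.

Both $C^*$ and $C^+$ are sound local rules, and $C^+$ is monotone by (3).

**Theorem 8.** *Let $K$ be a sound local rule satisfying one of the following conditions:*

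*(i) $K_\sigma\supseteq C^+_\sigma$ on every local model;*

*(ii) $K$ is monotone, and $K_\sigma\supseteq C^*_\sigma$ on every local model.*

*Then $K_c=C^+_c$ for every instance and every decomposition.*

*Proof.* Assume (i), and fix the local model of a subsystem $\sigma$. Let $A^0=\emptyset$ and

$$A^{k+1}=\{s\mid\text{for some }u,\ (s,u)\text{ is not unsafe and }\Delta_\sigma(s,u)\subseteq A^k\}.$$

These sets increase to a fixed point $A$. The pairs that are not unsafe and have all their successors in $A$ form a solution of (3) with domain $A$. So all of them are allowed by $C^+_\sigma$, and hence by $K_\sigma$.

*Step 1: no $s\in dom(K_c)$ has $s_{I_\sigma}\in A$.* Otherwise, choose such an $s$ with $s_{I_\sigma}\in A^{k+1}$ and $k$ minimal. By (2), there is $u\in K_c(s)$ whose part $u_{J_\sigma}$ witnesses this membership. Since $F$ has nonempty values and $K_c$ is safe, some successor under $u$ lies in a cell $s'\in dom(K_c)$. Then $s'_{I_\sigma}\in A^k$, which contradicts either the minimality of $k$ or $A^0=\emptyset$.

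*Step 2: a test instance.* We build another instance in which the same local model occurs. Its state has the components $I_\sigma$ and one more component, whose safe set is $\{0\}$ and whose next value is always $0$. Its inputs are $u\in U_\sigma$ and a new bit $v$. Reachable sets are exact.

If some pair is unsafe, there is a point $\xi$ whose components in $I_\sigma\setminus I^c_\sigma$ are safe and whose projection on $I^c_\sigma$ is not. If some pair is void, there is a point $\zeta\notin\mathcal X_{I_\sigma}$ whose projection on $I^c_\sigma$ is safe. Let $G_0(s,u)$ be the union of the cells in $\Delta_\sigma(s,u)$, with $\xi$ added if the pair is unsafe and $\zeta$ added if it is void. Let $G_1(s,u)=G_0(s,u)$ for $s\in A$. For $s\notin A$, obtain $G_1(s,u)$ from $G_0(s,u)$ by removing the cells of $A$.

At a state $s\notin A$, no pair is void, and each pair is unsafe or has a successor outside $A$. So all these sets are nonempty. For $x_{I_\sigma}\in s$, we let $G_v(s,u)$ be the set of next values of $x_{I_\sigma}$. Outside the safe set, the dynamics is arbitrary.

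We decompose this instance into two subsystems. The first is $(I^c_\sigma,I_\sigma,J_\sigma)$. It has the given local model, because $G_1\subseteq G_0$. The second models all components, controls those outside $I^c_\sigma$, and has the input $v$. For $s\notin A$, its pair $(s,1)$ is not unsafe and has no successor in $A$. Hence $C^+$, and therefore $K$, allows $v=1$ at every $s\notin A$.

*Step 3: $K_\sigma=C^+_\sigma$ outside $A$.* Let $s\notin A$ and $u\in K_\sigma(s)$. The composed controller of the test instance allows $(u,1)$ at $s$. By soundness, $\xi\notin G_1(s,u)$, so $(s,u)$ is not unsafe. Soundness also gives $\Delta_\sigma(s,u)\setminus A\subseteq dom(K_\sigma)$.

Let $K'$ equal $K_\sigma$ outside $A$ and $C^+_\sigma$ on $A$. Its domain contains $dom(C^+_\sigma)$, which contains $A$. So $K'$ satisfies (3), and $K'\subseteq C^+_\sigma$. Together with (i), this proves the equality. Steps 1 and 3, applied to every $\sigma$, give $K_c=C^+_c$.

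Finally, we show that (ii) implies (i). Given a local model $M$, add a self-loop at each void pair. The result $M'$ is a local model, since the construction of Step 2 realizes it. The map $C^+(M)$ satisfies (1) in $M'$. Hence $C^+(M)\subseteq C^*(M')\subseteq K(M')\subseteq K(M)$. ∎

**Remark 3.** The theorem does not say that $C^+_c$ equals the centralized controller. It says that any further sound gain must use information beyond the local model, or give up on some local models inputs that $C^+$ allows.

## VI. Illustration on a building model

In this section, we consider the circular building of [4, Section VI], with rooms indexed by $\mathbb Z_n$. With the parameters used there, the temperatures obey

$$T_i^+=0.055\,T_i+0.45\,(T_{i-1}+T_{i+1})-0.045+0.09\,(50-T_i)\,u_i,\qquad u_i\in[0,0.6].$$

For $T_i\le50$, the right side is nondecreasing in every variable. With $S=T_{i-1}+T_{i+1}$, its values at $u_i=0$ and $u_i=0.6$ are

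$$\varphi_0(T,S)=0.055\,T+0.45\,S-0.045,\qquad\varphi_1(T,S)=0.001\,T+0.45\,S+2.655.$$

We take $\mathcal X_i=[l_i,27]$, where $l_1=l_2=13$ and $l_i=17$ for all other rooms. Cells are half-open as in Section III, of width $0.2/N$ for any integer $N\ge1$. The finite sets $\mathcal V_i$ contain $0.6$, and $\overline F$ is the interval hull.

**Proposition 9.** *Let $n\ge8$. With $D_2$, the domain of $C_c$ covers more than $62\%$ of the volume of $\mathcal X$. With $D_r$ and $3\le r\le n/2-1$, it is empty. The domain of $C^+_c$ covers more than $62\%$ for every $r\ge2$.*

*Proof.* **Radius 2.** For each $\sigma$, define thresholds $z_i=l_i$, with the following exceptions:

- if $\{1,2\}\subseteq I_\sigma$, then $z_1=z_2=15$;
- if $\sigma=-1$, then $z_1=14.2$ and $z_{-1}=17.8$;
- if $\sigma=4$, then $z_2=14.2$ and $z_4=17.8$.

All thresholds are grid points. We check that the input $0.6$ satisfies (1) on the cells of $\prod_{i\in I_\sigma}[z_i,27]$.

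All next temperatures are at most $\varphi_1(27,54)=26.982$. If both neighbors of a modeled room are modeled, then $z_{i-1}+z_{i+1}\ge32$. Otherwise, the sum of their temperatures can exceed $32$. Since $\varphi_1(13,32)=17.068$, the interval of next values of each modeled room meets its safe set. So $\Delta_\sigma$ is nonempty.

The same bound shows that the controlled room stays above $17$. For $\sigma\in\{-1,4\}$, it stays above $17.8$, because $\varphi_1(17.8,34)=17.9728$. The other raised thresholds are preserved because $\varphi_0(15,32)=15.18$ and $\varphi_0(14.2,30)=14.236$. This proves (1).

Thus $dom(C_c)$ covers the part of $\mathcal X$ where $T_1,T_2\ge15$ and $T_{-1},T_4\ge17.8$. Its relative volume is $(12/14)^2(0.92)^2>0.62$. The claim on $C^+_c$ follows from Proposition 1 and Theorem 4(a).

**Radius $3\le r\le n/2-1$.** Subsystem $\sigma=1-r$ models rooms $-1,0,1$, controls none of them, and does not model room $2$. Let $y_\sigma=18$, $y_1=14.25$, and $y_i=l_i$ otherwise. For a state $s$ of this subsystem, put

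$$\rho(s)=\max\Big(0,\ \max_{i\in I_\sigma}(\inf s_i-y_i)\Big).$$

Let $u\in C^*_\sigma(s)$, and let $m_i$ be the lower end of the interval of next values of room $i\in I_\sigma$. We have

$$\varphi_1(18,34)=17.973,\qquad\varphi_0(14.25,30)=14.23875,\qquad\varphi_0(17,35)=16.64.$$

These values apply to room $\sigma$, room $1$ and the other modeled rooms, respectively, and each is below the corresponding $y_i$. By monotonicity, $m_i\le y_i+0.955\,\rho(s)$.

Since $\Delta_\sigma(s,u)\neq\emptyset$, each interval meets $\mathcal X_i$, and so contains the safe value $\max(m_i,l_i)$. The cell $s'$ containing these values is a successor. It lies in $dom(C^*_\sigma)$ and satisfies $\rho(s')\le0.955\,\rho(s)$.

The domain is finite, so if it is nonempty it contains a state with $\rho(s)=0$. Cells have width at most $0.2$. At such a state, the next temperature of room $0$ is therefore at most

$$\varphi_1(17.2,\ 17.2+14.45)=16.9147<17.$$

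Then $\Delta_\sigma(s,u)=\emptyset$ for every $u$, contradicting (1). Hence $dom(C^*_\sigma)=\emptyset$. ∎

The failure has a physical reading. A subsystem whose window ends at room $1$ must allow room $2$ to stay at $13\,^\circ C$ forever, and so predicts that room $0$ may become too cold. At radius $2$, this subsystem controls room $-1$ and can compensate with its own heater. At larger radii, it still sees the problem but is too far away to act on it.

## VII. Conclusion

In this paper, we answered the open question of [4] on the comparison of controllers. When a guarantee is required for all systems, the non-overlapping hypothesis is necessary for every subsystem that is enlarged. On finite homogeneous rings, the exponential time bound of the method is the only constraint on the set of successful radii. Accepting void pairs restores the comparison, and no sound local rule extending this relaxation gives a larger composed controller.

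The rings of Theorem 6 have general nonlinear dynamics. It remains open which sets of successful radii can occur for homogeneous rings with affine dynamics.
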